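# Two-Sided Bounds for the Complex Distance to Ill-Posedness of Singular Systems of Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider square linear singular difference equations (SiDEs) of arbitrary order, with bounded time-varying coefficients, that are uniquely solvable in $\ell^2(\mathbb Z)$. Let $r$ be the distance to the loss of this property under structured, memoryless, complex perturbations. We prove that $1/\gamma\le r\le C/\gamma$. Here $\gamma$ is the spectral radius of the matrix of block norms of the input-output operator, and $C$ depends only on the order and the dimension. No constant rank, index or causality condition is needed. For exponentially stable systems with a causal input-output operator, $r$ is the complex stability radius. It follows that the optimally scaled small gain bound is sharp up to the factor $C$. We also estimate the complex componentwise distance to singularity of a band matrix, for perturbations within the band, up to a factor depending only on the bandwidth. The constant $C$ is not explicit in general, but it is polynomial in the strictly causal case. For real perturbations the upper bound fails already in dimension two.

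## 1. Introduction

The subject of this paper is the robustness of singular difference equations (SiDEs)

$$(Lx)(n):=A_{n,k}x(n+k)+\dots+A_{n,0}x(n)=f(n),\qquad n\in\mathbb Z. \tag{1}$$

Here $k\ge1$, and the matrices $A_{n,j}\in\mathbb C^{d,d}$ are bounded in $n$. All of them may be singular, with ranks that vary in time. We call (1) *well-posed* if $L$ is invertible on $\ell^2(\mathbb Z,\mathbb C^d)$. This is the operator form of an exponential dichotomy, see [1].

Let $X(n)$ be the column formed by $x(n),\dots,x(n+k)$. The perturbed systems are

$$(L_\Delta x)(n):=(Lx)(n)-\sum_{a=1}^qP_{n,a}\Delta_{n,a}Q_{n,a}X(n)=f(n). \tag{2}$$

The bounded matrix sequences $P_{n,a}$, $Q_{n,a}$ are given, and the $\Delta_{n,a}$ are arbitrary complex matrices of matching sizes. We write $L_\Delta=L-P\Delta Q$ and $\|\Delta\|=\sup_{n,a}\|\Delta_{n,a}\|$, with the spectral norm. The *distance to ill-posedness* is

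$$r:=\inf\{\|\Delta\| : L_\Delta\text{ is not invertible}\}.$$

For a well-posed system, the *input-output operator* $G=QL^{-1}P$ has blocks $G_{\alpha\alpha'}$ indexed by pairs $\alpha=(n,a)$. We call $n$ the time of $\alpha$.

For constant coefficients and one perturbation block, complex stability radii are given by the norm of a transfer function [10, 15]. For variable coefficients, $1/\|G\|$ is only a lower bound. Hinrichsen, Ilchmann and Pritchard [9] observed this in continuous time and improved the bound by time-dependent scalar scalings. See [21] for discrete time. This raises the question of how much the scaled bound still loses. Exact formulas are known when the perturbations may have memory [7, 11]. For second order SiDEs, lower bounds were obtained in [14] for systems in strangeness-free form. Linh and Ha [13] showed how to reach that form under constant rank conditions, or by difference arrays when the shift-index is finite. However, small perturbations can change both the ranks and the index.

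A parallel question concerns finite matrices. Following Demmel [5], Rump [17, 18] estimated the componentwise distance to singularity by a reciprocal Perron root, up to a factor proportional to the size of the matrix. Treil [19] showed that the gap between the structured singular value and its scaled upper bound is unbounded as the size grows. Since $G$ is an infinite matrix, these results give no upper bound for $r$.

Our aim is to prove such a bound. Let $\gamma$ be the spectral radius on $\ell^2$ of the nonnegative matrix $\mathcal G=(\|G_{\alpha\alpha'}\|)$. We show that every well-posed system satisfies

$$\frac1\gamma\le r\le\frac{C(k,d)}\gamma, \tag{3}$$

where $1/0=\infty$. The constant does not depend on the coefficients, on their variation in time, or on the perturbation structure. For stable time-invariant state-space systems with one block, (3) amounts to the comparison of peak and RMS gains in [3]. To our knowledge, (3) is new even for $x(n+1)=A_nx(n)$ with $d\ge2$.

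The paper is organized as follows. Section 2 collects auxiliary results. In Section 3 we prove the key inequality, for finite matrices whose off-diagonal blocks have bounded rank. In Section 4 we deduce (3) and its consequences, and show that it fails for real perturbations. Section 5 gives a second proof, with a polynomial constant, for strictly causal $G$.

## 2. Preliminaries

We begin with an example in which $\|G\|$ says nothing about $r$.

**Example 2.1.** Consider $x(n)-a_n(1+\Delta_n)x(n+2)=f(n)$ with $a_n\in\{0,2\}$. Suppose that the longest run of nonzero terms $a_n,a_{n+2},a_{n+4},\dots$ has length $\ell\ge1$. The leading coefficient has variable rank, the solution depends on $f$ up to $2\ell$ steps ahead, and $\|G\|\ge2^\ell$. Nevertheless $I-L_\Delta$ is nilpotent for every $\Delta$, so $r=\infty$. In agreement with (3), $\gamma=0$.

We use the following known fact [12]. If a block matrix indexed by $\mathbb Z$ decays exponentially away from the diagonal and is invertible on $\ell^2$, then its inverse also decays exponentially. In particular, $\mathcal G$ is bounded.

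Now let $H\in\mathbb C^{N,N}$, and let $|H|$ be the matrix of moduli of its entries. The *cut rank* of $H$ is the largest rank of a submatrix $(H_{ij})_{i\le m<j}$ or $(H_{ij})_{j\le m<i}$. It is also called the order of quasiseparability [8]. The *structured singular value* [16] is

$$\mu(H)=\max\{\rho(\Delta H):\Delta\text{ complex diagonal},\ \|\Delta\|\le1\},$$

where $\rho$ is the spectral radius. Thus $1/\mu(H)$ is the least norm of a diagonal $\Delta$ for which $I-\Delta H$ is singular. Until the end of Section 3, every $\Delta$ is diagonal, and

$$H^\Delta:=H(I-\Delta H)^{-1}.$$

**Lemma 2.2.** *Let $\|\Delta\|\mu(H)<1$. Then $1/\mu(H^\Delta)\ge1/\mu(H)-\|\Delta\|$, and $(H^\Delta)^{\Delta'}=H^{\Delta+\Delta'}$ whenever either side exists. The cut rank of $H^\Delta$ is at most that of $H$.*

*Proof.* The first two claims follow from $I-\Delta'H^\Delta=(I-(\Delta+\Delta')H)(I-\Delta H)^{-1}$. For the third, we may therefore assume that only the $i$th entry of $\Delta$ is nonzero. Then $H^\Delta-H$ is a multiple of the product of column $i$ and row $i$ of $H$. Each off-diagonal block contains part of that column or part of that row, so its rank does not increase. ∎

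**Lemma 2.3.** *i) If $W\subset L^1$ has dimension at most $D$, there are functions $\psi_1,\dots,\psi_D$ bounded by $1$ such that $\|w\|_1\le\sum_a|\int w\psi_a|$ for all $w\in W$.*

*ii) If an integrable kernel $h$ has rank at most $D$, there are functions $u,v$ bounded by $1$ such that $|\iint u(x)h(x,y)v(y)|\ge D^{-1}\iint|h|$.*

*Proof.* For i), extend the coordinate functionals of an Auerbach basis of $W$ by the Hahn–Banach theorem. For ii), apply i) to the functions $h(x,\cdot)$ and integrate over $x$. Take for $v$ the $\psi_a$ with the largest contribution, and choose $u$ to correct the phases. ∎

The next lemma says that a kernel of bounded rank is large at only a few scales.

**Lemma 2.4.** *Let $h$ have rank at most $D$. Let $U_s,V_s$, $s\in\mathbb Z$, be sets such that*
$$\iint_{U_s\times V_{s'}}|h|\le6\min(2^{-s},2^{-s'}).$$
*Put $w_s=2^s\iint_{U_s\times V_s}|h|$. For $0<\tau\le6$, at most $D\,N(\tau)$ indices satisfy $w_s\ge\tau$, where $N(\tau)=\lfloor2\log_2(6D^2/\tau)\rfloor+1$.*

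*Proof.* Otherwise $D+1$ such indices are congruent modulo $N(\tau)$. For each of them, choose $u_s,v_s$ by Lemma 2.3 ii) on $U_s\times V_s$. The matrix with entries $2^{(s+s')/2}\iint u_shv_{s'}$ has rank at most $D$. Its diagonal entries have modulus at least $\tau/D$, and its other entries have modulus at most $6\cdot2^{-N(\tau)/2}<\tau/D^2$. So it is strictly diagonally dominant and has rank $D+1$, a contradiction. ∎

The following proof uses Zalcman's rescaling method [22].

**Lemma 2.5.** *For every $\kappa$ there is $c_1(\kappa)$ such that every $H$ of cut rank at most $\kappa$ satisfies, for all $m$,*
$$\sum_{i\le m<j}|H_{ij}H_{ji}|\le c_1(\kappa)\,\mu(H)^2.$$

*Proof.* By homogeneity, it suffices to bound the sum when $\mu(H)<1$. Let $\Delta_1,\Delta_2$ be diagonal contractions supported on $i\le m$ and on $i>m$, respectively. The function
$$f(z,w)=\det\big(I-(z\Delta_1+w\Delta_2)H\big)$$
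has no zeros on the closed unit bidisc. Put $\Lambda=\partial_z\partial_w\log f$, so that $\Lambda(0)=-\operatorname{tr}(\Delta_1H\Delta_2H)$. The matrix $(H_{ij}H_{ji})_{i\le m<j}$ has rank at most $\kappa^2$. By Lemma 2.3 ii), it suffices to bound $|\Lambda(0)|$ in terms of $\kappa$.

Factor the two off-diagonal blocks of $H$ through $\mathbb C^\kappa$ and take a Schur complement. This gives
$$f(z,w)=f(z,0)f(0,w)\det(I-T_1(z)T_2(w))$$
with $\kappa\times\kappa$ matrices $T_1,T_2$. By the Cauchy–Binet formula, the kernel $f(z,w)$ has rank at most $4^\kappa$.

Suppose that $|\Lambda(0)|\to\infty$ along a sequence of such functions. Let $a$ maximize $(1-\|a\|_\infty)^2|\Lambda(a)|$ on the bidisc, and put $\ell=|\Lambda(a)|^{-1/2}$. Then $(1-\|a\|_\infty)/\ell\to\infty$.

The mixed logarithmic derivative of $\tilde f(z,w)=f(a+\ell(z,w))$ has modulus $1$ at the origin. It is bounded by $4$ on bidiscs that exhaust $\mathbb C^2$. By the theorems of Montel and Liouville, it converges along a subsequence to a constant $\zeta$ with $|\zeta|=1$. Hence
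$$\frac{\tilde f(z,w)\tilde f(0,0)}{\tilde f(z,0)\tilde f(0,w)}\longrightarrow e^{\zeta zw}.$$
The kernels on the left have rank at most $4^\kappa$, whereas the limit has infinite rank. This is impossible. ∎

## 3. Structured singular values of matrices with bounded cut rank

The inequality $\mu(H)\le\rho(|H|)$ always holds. In this section we reverse it, with a constant independent of the size of $H$.

**Theorem 3.1.** *For every $\kappa$ there is $c(\kappa)<\infty$ such that every square complex matrix $H$ of cut rank at most $\kappa$ satisfies*
$$\rho(|H|)\le c(\kappa)\,\mu(H).$$

Throughout the section we suppose that the theorem fails for some $\kappa$. We first pass to counterexamples for which no perturbation noticeably increases $\rho(|H|)$. We then study the Markov chain defined by $|H|$ and find a perturbation that does increase it.

**Normalization.** For every $\varepsilon\in(0,1)$ there is a matrix $H$ of cut rank at most $\kappa$ such that $|H|$ is irreducible and stochastic, and

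$$\mu(H)\le\varepsilon,\qquad\rho(|H^\Delta|)\le1+\varepsilon\quad\text{for all }\|\Delta\|\le1. \tag{4}$$

Indeed, start from $H_0$ with $\rho(|H_0|)=1$ and $1/\mu(H_0)>2+2/\varepsilon$. Given $H_j$, write $\rho_j=\rho(|H_j|)$. If some $\Delta_j$ with $\|\Delta_j\|\le1/\rho_j$ satisfies $\rho(|H_j^{\Delta_j}|)>(1+\varepsilon)\rho_j$, put $H_{j+1}=H_j^{\Delta_j}$.

We have $\sum_j\|\Delta_j\|\le1+1/\varepsilon$, and $H_0^\Delta$ is bounded on the closed ball of this radius. So the process stops. By Lemma 2.2, the last matrix $H_j/\rho_j$ satisfies (4). Pass to an irreducible principal submatrix with the same Perron root, and apply a positive diagonal similarity to make $|H|$ stochastic. Both steps preserve (4) and the bound on the cut rank.

**The Markov chain.** Let $\nu$ be the stationary distribution of $|H|$. Divide $[0,1)$ into consecutive intervals $I_i$ of length $\nu_i$, and put
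$$g(x,y)=H_{ij}/\nu_j\quad(x\in I_i,\ y\in I_j),\qquad p=|g|,\qquad D=\kappa+1.$$
The kernel $p$ is doubly stochastic. For every $m$, the kernel $g$ has rank at most $D$ on each of the sets $\{x\le m\le y\}$ and $\{y\le m\le x\}$.

Let $(X_n)_{n\in\mathbb Z}$ be the stationary Markov chain with transition density $p$, and let $p_l$ be its $l$-step density. Every $X_n$ is uniformly distributed. The transposed kernel comes from a matrix diagonally similar to $H^T$, so all our conclusions also hold with time reversed. Where $g(x,y)\ne0$, define
$$\omega_{xy}(t)=\frac{g(x,t)g(t,y)}{g(x,y)},\qquad\phi_\delta(x,y)=\int\omega_{xy}(t)\delta(t)\,dt.$$
Elsewhere these quantities are set to zero.

**Conventions.** We let $\varepsilon\to0$ along a sequence and suppress it from the notation. The symbols $o_P(1)$ and $O_P(1)$ denote convergence to zero and boundedness in probability, and $U\sim V$ means $U/V=1+o_P(1)$. A *test function* is a measurable function $\delta$ on $[0,1)$ with $|\delta|\le1$, which may depend on $\varepsilon$.

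Probability densities $a'$ are *contiguous* to densities $a$ if $\int_Ea\to0$ implies $\int_Ea'\to0$ for every sequence of sets $E$, see [20, Chapter 6]. Equivalently,

$$\lim_{M\to\infty}\limsup_{\varepsilon\to0}\int(a'-Ma)^+=0. \tag{5}$$

Statements involving $o_P$, $O_P$ and $\sim$ pass from $a$ to $a'$.

If $Z$ has density $a$ and $a'\ge0$ has bounded integral, then Markov's inequality gives

$$a'(Z)/a(Z)=O_P(1). \tag{6}$$

Take $a=p(x,t)p(t,y)$, with $a'=p(x,t)p(x,y)$ or $a'=p(x,y)p(t,y)$. We obtain

$$\frac{p(X_0,X_2)}{p(X_1,X_2)}=O_P(1),\qquad\frac{p(X_0,X_2)}{p(X_0,X_1)}=O_P(1). \tag{7}$$

The *scale* of a pair $x\ne y$ is the integer $s=s(x,y)$ with $3\cdot2^{-s}\le|x-y|<6\cdot2^{-s}$.

**Lemma 3.2.** *For every $\eta>0$ there are $K=K(D,\eta)$ and sets $\Sigma(t)\subset\mathbb Z$, measurable in $t$, with $\int\#\Sigma(t)\,dt\le K$ and the following property. Call a pair $(x,y)$ regular if*

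- *$\#\Sigma(x)\le K$ and $\#\Sigma(y)\le K$, and*
- *$s(x,y)\in\Sigma(t)$ for all $t$ within distance $|x-y|$ of $x$ or of $y$.*

*Then $(X_0,X_1)$ is regular with probability at least $1-\eta$.*

The proof is given in Appendix A. For a dyadic interval $J$ of length $2^{-s}$, define the *cell*
$$Z_J=\{t\in J:s\in\Sigma(t),\ \#\Sigma(t)\le K\}.$$
Every point lies in at most $K$ cells. This allows us to turn information about test functions into pointwise information.

**Lemma 3.3.** *Let $\xi$ be a random tuple of at most three points $\xi_a$, and let $T$ be a random point with conditional density $f_\xi$. Assume that, for each $a$, the law of $(T,\xi_a)$ or of $(\xi_a,T)$ is contiguous to $p$. Let $R_\xi(t)$ be a linear combination of the functions $g(\xi_a,t)g(t,\xi_{a'})$, with coefficients depending on $\xi$. If $\int R_\xi\delta=o_P(1)$ for every test function $\delta$, then*
$$R_\xi(T)/f_\xi(T)=o_P(1).$$

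*Proof.* Fix $\eta$ in Lemma 3.2. For $x,y\notin J$, the restrictions of $g(x,\cdot)g(\cdot,y)$ to $Z_J$ span a space of dimension at most $4D^2$. Let $\psi_{J,i}$ be the functions given by Lemma 2.3 i) for this space, extended by zero. With independent random signs, put
$$\delta=(4D^2K)^{-1}\sum_{J,i}\pm\psi_{J,i},$$
so that $|\delta|\le1$.

Since test functions may depend on $\varepsilon$, the hypothesis holds uniformly over them. Hence it holds for this random $\delta$. Reversing one sign shows that, for fixed $\xi,J,i$,
$$\Big|\int R_\xi\delta\Big|\ge(4D^2K)^{-1}\Big|\int R_\xi\psi_{J,i}\Big|$$
with probability at least $1/2$. Therefore $\sup_J\int_{Z_J}|R_\xi|=o_P(1)$, where the supremum is over the intervals $J$ that contain no point of $\xi$.

Among these intervals, keep those for which, for some $a$,
$$\#\Sigma(\xi_a)\le K,\qquad-\log_2|J|\in\Sigma(\xi_a),\qquad\operatorname{dist}(J,\xi_a)<6|J|.$$
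There are at most $42K$ of them. Let $U_\xi$ be the union of their cells. Then
$$\mathbb E\big[1_{T\in U_\xi}|R_\xi(T)|/f_\xi(T)\ \big|\ \xi\big]\le\int_{U_\xi}|R_\xi|=o_P(1).$$
If $T$ and its nearest point in $\xi$ form a regular pair, then $T\in U_\xi$. By (5), $\limsup\mathbb P(T\notin U_\xi)$ tends to zero with $\eta$. ∎

We now use the near-maximality in (4). The first step of the next proof is a quantitative form of the variational bound for a Perron root [6].

**Lemma 3.4.** *i) For fixed $n_0<\dots<n_j$, the law of $(X_{n_0},\dots,X_{n_j})$ is contiguous to that of $(X_0,\dots,X_j)$.*

*ii) For every test function, $\phi_\delta(X_0,X_2)-\phi_\delta(X_0,X_1)-\phi_\delta(X_1,X_2)=o_P(1)$.*

*iii) For every test function, $\limsup\operatorname{Re}\mathbb E\,\phi_\delta(X_0,X_1)\le0$.*

*Proof.* Let $\Delta$ have as its entries the averages of $\delta$ over the intervals $I_i$. For $|z|\le1/2$, let $g_z$ be the kernel of $H^{z\Delta}$, formed with the same $\nu$. The Neumann series gives
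$$g_z(x,y)=g(x,y)+z\int g(x,t)\delta(t)g(t,y)\,dt+\cdots,\qquad|g_z|\le\bar p:=\sum_{l\ge1}2^{1-l}p_l.$$
Put $F_{xy}(z)=g_z(x,y)/g(x,y)$, so that $F_{xy}(0)=1$ and $F'_{xy}(0)=\phi_\delta(x,y)$. The function $u(z)=\mathbb E\log|F_{X_0X_1}(z)|$ is subharmonic, and $u(0)=0$.

By (4), the positive vector $h_z=\sum_{l\ge0}(1+2\varepsilon)^{-l}|H^{z\Delta}|^l\mathbf 1$ is finite. Regard it as a step function. The kernel
$$\tilde p_z(x,y)=\frac{|g_z(x,y)|\,h_z(y)}{(1+2\varepsilon)h_z(x)}$$
has row integrals at most $1$. By stationarity and the inequality $\log t\le2(\sqrt t-1)$,
$$u(z)-\log(1+2\varepsilon)=\iint p\log\frac{\tilde p_z}p\le-\iint\big(\sqrt p-\sqrt{\tilde p_z}\big)^2.$$
In particular $u\le2\varepsilon$. Now let $z$ be uniformly distributed on the disc $|z|\le1/2$, independently of the chain. Subharmonicity gives $\mathbb Eu(z)\ge0$, so

$$\mathbb E\|\tilde p_z-p\|_1\to0,\qquad|F_{X_0X_1}(z)|\sim h_z(X_0)/h_z(X_1). \tag{8}$$

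By (6), both sides of the second relation are $O_P(1)$.

We also use a consequence of Montel's theorem. Let $F_1,F_2$ be random analytic functions on the disc, independent of $z$, with suprema $O_P(1)$ and with $|F_1(z)|-|F_2(z)|=o_P(1)$. If $F_2\equiv0$, or if $F_1(0)=F_2(0)=1$, then $F_1'(0)-F_2'(0)=o_P(1)$. Indeed, two analytic functions with equal moduli differ by a constant factor.

i) Suppose that $\iint_Ep\to0$. By (8), $(1_E\tilde p_z/p_2)(X_0,X_2)=o_P(1)$ and $h_z(X_0)/h_z(X_2)=O_P(1)$. Hence
$$(1_Eg_z/p_2)(X_0,X_2)=o_P(1).$$
The supremum of this analytic function of $z$ is $O_P(1)$ by (6), so its derivative at zero is $o_P(1)$.

This holds for every test function. Apply Lemma 3.3 with $\xi=(X_0,X_2)$, $T=X_1$ and
$$R_\xi(t)=1_E(\xi)\,g(X_0,t)g(t,X_2)/p_2(\xi).$$
Since $|R_\xi|=1_E(\xi)f_\xi$, we obtain $\iint_Ep_2\to0$. Thus $p_2$ is contiguous to $p$. By (5) and double stochasticity, we can remove skipped times one at a time, which gives the general statement.

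ii) By i), the second relation in (8) also holds for the pair $(X_0,X_2)$, and $\sup_z|F_{X_0X_2}(z)|=O_P(1)$. Consequently
$$|F_{X_0X_2}(z)|\sim|F_{X_0X_1}(z)F_{X_1X_2}(z)|.$$
Comparing derivatives at zero proves ii).

iii) Call $(x,y)$ *bad* if $F_{xy}$ has a zero in $|z|\le1/4$. By Jensen's formula on $|z|=1/2$, the pair $(X_0,X_1)$ is bad with probability at most $2\varepsilon/\log2$. Put
$$\Lambda_{xy}=\frac1{2\pi}\int_0^{2\pi}(1+\cos\vartheta)\log|F_{xy}(e^{i\vartheta}/4)|\,d\vartheta.$$
Since $u\le2\varepsilon$, we have $\mathbb E\Lambda_{X_0X_1}\le2\varepsilon$. If $(x,y)$ is not bad, then $\Lambda_{xy}=\frac18\operatorname{Re}\phi_\delta(x,y)$.

For every pair, the circle mean of $\log^-|F_{xy}|$ is at most that of $\log^+|F_{xy}|$. Hence $\Lambda_{xy}\ge-2\log(\bar p/p)(x,y)$. This lower bound is uniformly integrable, because $\iint\bar p=2$. Finally, the bad pairs contribute at most $\iint_{\rm bad}p_2$ to $\mathbb E|\phi_\delta|$, and this tends to zero by i). Statement iii) follows. ∎

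The next two lemmas show that $\omega_{xy}(t)$ is asymptotically independent of $x$ and $y$.

**Lemma 3.5.** *For fixed $i<j<l<m$,*
$$\frac{g(X_j,X_m)}{g(X_i,X_m)}\sim\frac{g(X_j,X_l)}{g(X_i,X_l)}.$$

*Proof.* We first show that

$$p(X_1,X_0)/p(X_0,X_1)=o_P(1). \tag{9}$$

Put $c_2=(2c_1(\kappa)+1)^{1/2}$. Lemma 2.5 and the inequality $|H_{ii}|\le\mu(H)$ give
$$\iint_{J\times J'}p(x,y)p(y,x)\le c_2^2\varepsilon^2$$
for any disjoint intervals $J,J'$. A regular pair lies in $Z_J\times Z_{J'}$, where $J\ne J'$ are dyadic intervals of equal length at distance less than $6|J|$. By the Cauchy–Schwarz inequality,
$$\iint_{\rm regular}\sqrt{p(x,y)p(y,x)}\le c_2\varepsilon\sum_{J,J'}\sqrt{|Z_J||Z_{J'}|}\le14c_2K\varepsilon.$$
Letting first $\varepsilon$ and then $\eta$ tend to zero proves (9).

By Lemma 3.4 i), it suffices to treat four consecutive states. Denote $X_0,X_1,X_2,X_3$ by $x,t,v,y$. By Lemma 3.4 i) and ii), Lemma 3.3 applies to
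$$\xi=(x,v,y),\qquad T=t,\qquad R_\xi=\omega_{xy}-\omega_{xv}-\omega_{vy}.$$
Here $f_\xi(t)=|\omega_{xv}(t)|\,p(x,v)/p_2(x,v)$, which is $O_P(1)|\omega_{xv}(t)|$ by (6). Hence $R_\xi(t)/\omega_{xv}(t)=o_P(1)$. Moreover, by (7) and (9),
$$\left|\frac{\omega_{vy}(t)}{\omega_{xv}(t)}\right|=\frac{p(v,t)}{p(t,v)}\cdot\frac{p(t,y)}{p(v,y)}\cdot\frac{p(x,v)}{p(x,t)}=o_P(1).$$
Thus $\omega_{xy}(t)\sim\omega_{xv}(t)$, which is the assertion. ∎

**Lemma 3.6.** *Let $Y$ be a second successor of $X_1$, conditionally independent of the chain given $X_1$. Then $\omega_{X_0Y}(X_1)\sim\omega_{X_0X_2}(X_1)$.*

*Proof.* **Step 1.** We show that, for fixed $j\ge1$,

$$\lim_{M\to\infty}\limsup_{\varepsilon\to0}\mathbb P\Big(\max_{1\le i\le M}|X_i-X_0|<\tfrac18|X_0-X_{-j}|\Big)=0. \tag{10}$$

Let $E_n$ be this event shifted to time $n$, intersected with the event that $(X_{n-j},X_n)$ is regular. Suppose that $E_n$ occurs, with $0\le n<M$. Then $s(X_{n-j},X_n)\in\Sigma(X_M)$. Also, for $n+j\le n'<M$,
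$$|X_{n'}-X_{n'-j}|<\tfrac14|X_n-X_{n-j}|,$$
so these two pairs have different scales. Thus at most $j\,\#\Sigma(X_M)$ of the events $E_0,\dots,E_{M-1}$ occur, and $\mathbb P(E_0)\le jK/M$. Lemmas 3.2 and 3.4 i) now give (10).

**Step 2.** From each $X_s$ start a conditionally independent continuation $Y^s_1,Y^s_2,\dots$ of the chain. Put
$$\theta_s=\frac{g(X_s,Y_1^s)}{g(X_{s-1},Y_1^s)}\cdot\frac{g(X_{s-1},X_{s+1})}{g(X_s,X_{s+1})},\qquad\chi(\theta)=\frac{|\theta-1|}{1+|\theta|}.$$
If the lemma fails, then along a subsequence $\mathbb P(\chi(\theta_s)\ge\beta)\ge\beta$ for some $\beta>0$. Fix $n$ with $\beta n/4\ge17(2D+2)$. Call $s\in\{1,\dots,n\}$ *marked* if
$$\chi(\theta_s)\ge\beta\quad\text{and}\quad\max_{1\le j\le n}|Y^s_j-X_s|\ge\max_{1\le j\le n}|X_{s+j}-X_s|.$$
The two continuations from $X_s$ are exchangeable, and $\chi(\theta)=\chi(1/\theta)$. So each $s$ is marked with probability at least $\beta/2$. Therefore, with probability at least $\beta/4$, at least $\beta n/4$ indices are marked.

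Let $y_s$ be the point among $Y^s_1,\dots,Y^s_M$ farthest from $X_s$. By (10), we can fix $M\ge n$ such that, for small $\varepsilon$, with probability at least $1-\beta/8$,
$$|y_s-X_s|\ge\tfrac18|X_s-X_i|\qquad(1\le i<s\le n).$$
Suppose that both events occur, and let $\ell$ be the diameter of $\{X_1,\dots,X_n\}$. Every marked $s$ then satisfies $|y_s-X_s|\ge\ell/16$. Some interval of length $\ell/17$ contains $X_s$ for a set $S$ of $2D+2$ marked indices. It contains none of the corresponding $y_s$. We conclude that, with probability at least $\beta/8$, there is such a set $S$ with

$$\operatorname{rank}\big(g(X_i,y_s)\big)_{i,s\in S}\le2D. \tag{11}$$

**Step 3.** For $0\le i\le n$ and $1\le s\le n$, put
$$V_{is}=\frac{g(X_i,y_s)}{g(X_0,y_s)}\cdot\frac{g(X_0,X_{n+1})}{g(X_i,X_{n+1})}.$$
Since $M$ is fixed, any asymptotic statement valid for each $Y^s_j$ is valid for $y_s$. Lemma 3.5 gives $V_{is}\sim1$ for $i<s$. It also gives $V_{ss}/V_{s-1,s}\sim\theta_s$, and hence $V_{ss}\sim\theta_s$. For $i>s$,
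$$\left|\frac{V_{is}}{V_{ss}}\right|=\frac{p(X_i,y_s)}{p(X_s,y_s)}\cdot\frac{p(X_s,X_{n+1})}{p(X_i,X_{n+1})}=O_P(1).$$
For the second factor this follows from (7) and Lemma 3.4 i). For the first, note that the conditional mean of $p(X_i,Y_j^s)$ given $X_s,Y_j^s$ is $p_{i-s+1}(X_s,Y_j^s)$. This is $O_P(1)\,p(X_s,Y_j^s)$ by (6) and Lemma 3.4 i).

Put $W_{is}=(V_{is}-1)/(1+|V_{ss}|)$. All entries of $W$ are $O_P(1)$, those above the diagonal are $o_P(1)$, and $|W_{ss}|=\chi(\theta_s)+o_P(1)$. Hence, whenever $S$ exists,
$$|\det(W_{is})_{i,s\in S}|\ge\beta^{2D+2}-o_P(1).$$
By (11), however, this matrix has rank at most $2D+1$. This is a contradiction. ∎

*Proof of Theorem 3.1.* Given $X_1$, let $(X_0',X_2')$ be a conditionally independent copy of $(X_0,X_2)$. Lemma 3.6 and its time reversal give
$$\omega_{X_0X_2}(X_1)\sim\omega_{X_0X_2'}(X_1)\sim\omega_{X_0'X_2'}(X_1).$$
Let $\sigma$ and $\sigma'$ be the phases of the first and last of these numbers, the phase of zero being zero. Then $\mathbb E\,\sigma\overline{\sigma'}\to1$. For the test function $\delta(t)=\overline{\mathbb E[\sigma\mid X_1=t]}$ we obtain
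$$\mathbb E\,\phi_\delta(X_0,X_1)=\iiint p(x,y)\,\omega_{xy}(t)\,\delta(t)=\mathbb E\,\sigma\delta(X_1)=\mathbb E\,\sigma\overline{\sigma'}\to1.$$
This contradicts Lemma 3.4 iii). ∎

## 4. Distance to ill-posedness and stability radii of SiDEs

We return to system (2). Its optimally scaled gain is
$$\bar\gamma=\inf_\Theta\|\Theta G\Theta^{-1}\|.$$
Here $\Theta$ multiplies the block with index $\alpha$ by a positive number $\theta_\alpha$, and both $\theta$ and $1/\theta$ are bounded. Our main result reads as follows.

**Theorem 4.1.** *Let (1) be well-posed, let $A_{n,j}$, $P_{n,a}$, $Q_{n,a}$ be bounded, and put $b=(k+1)d$. Then the complex distance to ill-posedness satisfies*
$$\frac1r\le\bar\gamma\le\gamma\le\frac{C(k,d)}r,\qquad C(k,d)=b\,c(b+1),$$
*with $c$ as in Theorem 3.1.*

*Proof.* The operator $L_\Delta$ is invertible if and only if $I-\Delta G$ is, and then

$$(I-\Delta G)^{-1}=I+\Delta QL_\Delta^{-1}P. \tag{12}$$

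Since $\Theta$ commutes with $\Delta$, the first inequality follows.

For the second, let $\lambda>\gamma$. The matrix $(I-\mathcal G/\lambda)^{-1}$ is nonnegative and decays exponentially. Its row sums $u$ and column sums $v$ are bounded, are at least $1$, and satisfy $\mathcal Gu\le\lambda u$ and $\mathcal G^Tv\le\lambda v$. The Schur test with $\theta=\sqrt{v/u}$ gives $\|\Theta G\Theta^{-1}\|\le\lambda$.

For the third, fix $0<\varrho<r$.

**Step 1: the inverses $L_\Delta^{-1}$, $\|\Delta\|\le\varrho$, are uniformly bounded.** This ball is compact in the product topology, and $\Delta\mapsto L_\Delta$ is strongly continuous on it. The closed sets
$$\{\Delta:\|L_\Delta x\|\ge\|x\|/j\text{ for all }x\},\qquad j=1,2,\dots,$$
cover it. By Baire's theorem, one of them contains every element of the ball that agrees with some $\Delta^0$ on a fixed finite set $F$ of indices.

Given $\Delta$, let $\Delta'$ agree with $\Delta^0$ on $F$ and with $\Delta$ elsewhere. Then $L_{\Delta'}^{-1}$ is uniformly bounded, and hence strongly continuous in $\Delta$. The finite matrix
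$$I-(\Delta-\Delta')_FQ_FL_{\Delta'}^{-1}P_F$$
is invertible and continuous on the compact ball, so its inverse is bounded. The Woodbury formula proves the claim.

**Step 2: scalar parameters.** We have $\operatorname{rank}P_\alpha\le d$ and $\operatorname{rank}Q_\alpha\le b$. By singular value decompositions and padding with zeros, we may assume that every $\Delta_\alpha$ is a $b\times b$ matrix. This changes neither $r$ nor $\mathcal G$.

Regard the entries of all $\Delta_\alpha$ as separate parameters, and collect them in a diagonal matrix $\delta$. Then $\|\Delta\|\le b\|\delta\|$. The new input-output matrix has entries
$$\hat G_{(\alpha,i,j),(\alpha',i',j')}=e_j^TG_{\alpha\alpha'}e_{i'},$$
and we order its indices by time. Apply Step 1 and (12) to parameters supported on a finite index set $S$. We obtain a constant $M$, independent of $S$, such that the principal submatrix $\hat G_S$ satisfies

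$$\|(I-\delta\hat G_S)^{-1}\delta\|\le M\qquad(\|\delta\|\le\varrho/b). \tag{13}$$

**Step 3: $\hat G_S$ has cut rank at most $b$.** Suppose that $f$ is supported at times before $n$, and let $x=L^{-1}f$. The restriction of $x$ to $[n,\infty)$ is determined by $x(n),\dots,x(n+k-1)$. Indeed, if these values vanish, then $x1_{[n,\infty)}\in\ker L=\{0\}$. Likewise, if $f$ is supported after time $n$, the restriction of $x$ to $(-\infty,n+k]$ is determined by $x(n+1),\dots,x(n+k)$.

The columns of $\hat G$ with time $n$ span a space of dimension at most $d$. So every off-diagonal block has rank at most $kd+d=b$.

**Step 4: closing the loop.** Let $u,v\ge0$ be finitely supported unit vectors. Put $\hat u_{(\alpha,i,j)}=u_\alpha$ and $\hat v_{(\alpha,i,j)}=v_\alpha$. For $S$ containing their supports, consider
$$H=\begin{bmatrix}0&\hat u^T\\ \eta\hat v&\hat G_S\end{bmatrix},\qquad\eta=\frac1{2\varrho bM}.$$
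Its cut rank is at most $b+1$. By (13) and a Schur complement, $\mu(H)\le b/\varrho$. Theorem 3.1 therefore gives, for every $l$,
$$\eta\,\hat u^T|\hat G_S|^l\hat v\le(|H|^{l+2})_{11}\le\rho(|H|)^{l+2}\le(C(k,d)/\varrho)^{l+2}.$$
The norm of a block is at most the sum of the moduli of its entries, so

$$u^T\mathcal G^lv\le\sup_S\hat u^T|\hat G_S|^l\hat v. \tag{14}$$

Thus $\|\mathcal G^l\|\le\eta^{-1}(C(k,d)/\varrho)^{l+2}$. Take $l$th roots, let $l\to\infty$, and then let $\varrho\uparrow r$. ∎

We call (1) *exponentially stable* if it is well-posed and has finite anticipation. The latter means that, for some $\nu$, $(L^{-1})_{nj}=0$ whenever $j>n+\nu$.

For such a system, all forward solutions of the homogeneous equation decay at a uniform exponential rate. To see this, extend a solution by zero and use $x=L^{-1}Lx$, in which all sums are finite. For $x(n+1)=A_nx(n)$ this notion is the usual uniform exponential stability. The half-line is included by taking $A_n=0$ and $P_{n,a}=0$ for $n<0$.

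**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let (1) be exponentially stable. Suppose that $G$ is causal, that is, $G_{\alpha\alpha'}=0$ whenever $\alpha'$ is later than $\alpha$. Then the complex stability radius*
$$\inf\{\|\Delta\|:(2)\text{ is not exponentially stable}\}$$
*equals $r$, and hence lies between $1/\gamma$ and $C(k,d)/\gamma$.*

*Proof.* The radius is at most $r$ by definition. If $\|\Delta\|<r$, then $(I-z\Delta G)^{-1}$ is analytic near the closed unit disc. It is causal for small $z$, and hence also for $z=1$. Therefore
$$L_\Delta^{-1}=L^{-1}+L^{-1}P(I-\Delta G)^{-1}\Delta QL^{-1}$$
has finite anticipation. ∎

For band matrices and complex perturbations, Theorem 4.1 removes the size of the matrix from Rump's estimates [17, 18].

**Corollary 4.3.** *Let $A\in\mathbb C^{N,N}$ be invertible and let $E\in\mathbb R^{N,N}$ be nonnegative. Suppose that $A_{ij}=E_{ij}=0$ for $|i-j|>w$, where $w\ge1$. Then*
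$$\frac1{\rho(|A^{-1}|E)}\le\inf\{t:A+\Delta\text{ is singular for some complex }\Delta\text{ with }|\Delta|\le tE\}\le\frac{C(2w,1)}{\rho(|A^{-1}|E)}.$$

*Proof.* Extend $A$ by the identity to an operator on $\ell^2(\mathbb Z)$, and shift the unknown by $w$. This gives a SiDE with $d=1$ and $k=2w$. Use one scalar parameter for each position $(i,j)$ in the band, with $P$ inserting the weight $E_{ij}$ in row $i$ and $Q$ selecting $x_j$. Up to the shift, $\mathcal G=Q|A^{-1}|P$ and $PQ=E$. Hence $\gamma=\rho(|A^{-1}|E)$. ∎

The following example shows that complex perturbations are essential.

**Example 4.4.** Fix $\ell\ge2$, and consider $x(n+1)=A_n(\Delta_n)x(n)$ with
$$A_n=\begin{bmatrix}1&-2^{-\ell}\\1&-2^{-\ell}\end{bmatrix}\ \text{ if }(\ell+1)\mid n,\qquad A_n=\begin{bmatrix}1&0\\0&1+\Delta_n\end{bmatrix}\ \text{ otherwise}.$$
After a step of the first kind, the state is a multiple of $(1,1)^T$. During the next period it is multiplied by $1-2^{-\ell}\prod(1+\Delta_n)$, where the product has $\ell$ factors.

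For real perturbations with $\|\Delta\|\le\varrho<1$, this multiplier lies in $(0,\,1-2^{-\ell}(1-\varrho)^\ell]$. So the real stability radius and the real distance to ill-posedness are at least $1$. For $1+\Delta_n=e^{i\pi/\ell}$, the multiplier is $1+2^{-\ell}$. By Corollary 4.2, $r\le\pi/\ell$ and $\gamma\ge\ell/\pi$. Thus the upper bound in (3) has no real analogue for $d=2$, $k=1$. The construction is modelled on the tribes function of [2].

**Remark 4.5.** The constant must depend on $d$. Let $F$ be the unitary $d\times d$ Fourier matrix, and consider $x(n+1)=\Delta_nFx(n)$ with diagonal $\Delta_n$. Then $r=1$ and $\gamma=\sqrt d$.

## 5. A polynomial constant for strictly causal structures

We call $G$ *strictly causal* if $G_{\alpha\alpha'}=0$ unless $\alpha'$ is earlier than $\alpha$. This holds in the classical problem
$$x(n+1)=\Big(A_n+\sum_aP_{n,a}\Delta_{n,a}Q_{n,a}\Big)x(n)$$
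with an exponentially stable nominal system. Here a direct argument is available.

For a polynomial $f=\sum_Sa_S\prod_{i\in S}\delta_i$, let $\|f\|_1=\sum_S|a_S|$, and let $\|f\|_\infty$ be its maximum modulus on the complex unit polydisc. A cut of the index set divides $S$ into a left part $S_1$ and a right part $S_2$. In this section, $\lesssim$ hides an absolute constant.

The next lemma is a complex counterpart of the Fourier growth bounds for branching programs in [4]. Those bounds contain powers of the logarithm of the number of variables.

**Lemma 5.1.** *Let $f$ be as above and homogeneous of degree $l\ge1$. Suppose that, for every cut and every $0<j<l$, the matrix $(a_{S_1\cup S_2})_{|S_1|=j,\,|S_2|=l-j}$ has rank at most $D$. Then*
$$\|f\|_1\le(c_0D^4)^{l-1}\|f\|_\infty,$$
*with an absolute constant $c_0$.*

*Proof.* Let $B_l$ be the best constant in degree $l$. Clearly $B_1=1$. We proceed by induction, with $l\ge2$ and $\|f\|_1=1$.

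For an interval $J$ of indices with a chosen cut, let $f_{J,j}$ be the sum of the terms with $S\subset J$ and $|S_1|=j$. Let $\Pi_j$ be the maximum of $\sum_J\|f_{J,j}\|_1$ over families of disjoint intervals with cuts.

**Step 1: $\Pi_j\le2DB_jB_{l-j}\|f\|_\infty$.** By Lemma 2.3 ii), there are numbers $|\psi(S_1)|\le1$ such that
$$\|f_{J,j}\|_1\le D\sum_{S_2}\Big|\sum_{S_1}\psi(S_1)a_{S_1\cup S_2}\Big|.$$
The inner sums are the coefficients of a polynomial in the right variables, which inherits the rank hypothesis. Apply the induction hypothesis to it and fix a maximizing point. Then apply the induction hypothesis to the resulting polynomial in the left variables. This gives
$$\|f_{J,j}\|_1\le DB_jB_{l-j}\|f_{J,j}\|_\infty.$$

Now take a disjoint family, and set the variables outside it to zero. In each $J$, choose a point at which $f_{J,j}=\|f_{J,j}\|_\infty$. Rotate its left and right parts by unimodular numbers $\zeta_J$ and $\zeta_J'$. Integrate $f$ against the Riesz product
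$$\prod_J\big(1+\operatorname{Re}\zeta_J^j(\zeta'_J)^{l-j}\big),$$
which is a probability density. Since $f$ has degree $l$, the result is $\frac12\sum_J\|f_{J,j}\|_\infty$. This is at most $\|f\|_\infty$, which proves the claim.

**Step 2: some $\Pi_j$ is large.** Choose $S$ at random with probability $|a_S|$. Let $\nu$ be the average of the laws of $\min S$ and $\max S$. Divide $[0,1)$ into consecutive intervals $I_i$ of length $\nu_i$. Given $S$, choose $x\in I_{\min S}$ and $y\in I_{\max S}$ uniformly and independently. Both $x$ and $y$ have densities at most $2$. For $m\in[0,1)$ put

$$U_s(m)=(m-4\cdot2^{-s},\,m-2^{-s}],\qquad V_s(m)=[m+2^{-s},\,m+4\cdot2^{-s}). \tag{15}$$

If $m\in I_i$, let $-$ and $+$ denote the cuts just before and just after $i$. Define
$$w_s^{j,\pm}(m)=2^s\,\mathbb P\big(x\in U_s(m),\ y\in V_s(m),\ |S_1|=j\text{ for the cut }\pm\big).$$
For $s=s(x,y)$, the set of $m$ with $(x,y)\in U_s(m)\times V_s(m)$ has length at least $2^{-s}$. For each such $m$, one of the two cuts gives $0<|S_1|<l$. Hence

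$$1\le\sum_{0<j<l}\sum_\pm\int\sum_sw_s^{j,\pm}(m)\,dm. \tag{16}$$

Fix $j$ and the sign, and let $E_\tau$ be the set of $m$ for which $w_s^{j,\pm}(m)\ge\tau$ for some $s$. By Vitali's covering lemma, the corresponding intervals $(m-4\cdot2^{-s},m+4\cdot2^{-s})$ have a disjoint subfamily of total length at least $|E_\tau|/5$.

Each of these intervals meets at least two of the $I_i$. Taking every second one therefore gives disjoint intervals $J$ of indices. For each of them, $\|f_{J,j}\|_1$ is at least $\tau/8$ times the length of the original interval. Consequently $\tau|E_\tau|\le80\Pi_j$, and so $\tau|E_\tau|\le\sqrt{80\tau\Pi_j}$.

Lemma 2.4 applies to the kernel $a_{S_1\cup S_2}$, with rows indexed by $(S_1,x)$ and columns by $(S_2,y)$. Summing over dyadic levels $\tau\le4$ gives
$$\int\sum_sw_s^{j,\pm}\,dm\le\sum_\tau2\tau\,DN(\tau)\,|E_\tau|\lesssim D^{3/2}\sqrt{\Pi_j}.$$
Since $\sum_j\min(j,l-j)^{-2}\lesssim1$, inequality (16) yields an index $j$ with
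$$1\lesssim D^3\min(j,l-j)^4\,\Pi_j.$$

The two steps together give, for an absolute constant $c'$,
$$B_l\le c'D^4\max_{0<j<l}\min(j,l-j)^4B_jB_{l-j}.$$
Since $\max(j,l-j)\ge l/2$, induction gives $B_l\le(16c'D^4)^{l-1}/l^4$. ∎

**Theorem 5.2.** *Under the assumptions of Theorem 4.1, suppose that $G$ is strictly causal. Then*
$$\frac1\gamma\le r\le\frac{c_0\,((k+1)d)^5}\gamma,$$
*with an absolute constant $c_0$.*

*Proof.* We use Steps 1–3 and the vectors $\hat u,\hat v$ from the proof of Theorem 4.1. The matrix $\hat G_S$ is now strictly lower triangular. Let $f$ be the part of degree $l+1$ of the polynomial $\hat u^T(I-\delta\hat G_S)^{-1}\delta\hat v$.

Each coefficient of $f$ is the weight of a single monotone path, so $\|f\|_1=\hat u^T|\hat G_S|^l\hat v$. A path with points on both sides of a cut crosses it exactly once. Hence Lemma 5.1 applies with $D=b$. By (13) and Cauchy's estimate, $\|f\|_\infty\le b^2M(b/\varrho)^{l+1}$. With (14) we obtain
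$$\|\mathcal G^l\|\le b^2M(c_0b^4)^l(b/\varrho)^{l+1}.$$
Take $l$th roots, let $l\to\infty$, and then let $\varrho\uparrow r$. ∎

## 6. Conclusion

For well-posed square SiDEs with bounded coefficients, the complex structured distance to ill-posedness is determined by one spectral radius, up to a factor depending only on the order and the dimension. The estimate requires neither index reduction nor constant rank conditions. For exponentially stable systems with a causal input-output operator, it estimates the complex stability radius. In the strictly causal case the factor is polynomial.

The proof of Theorem 3.1 gives no value for $c(\kappa)$, and we do not know whether a polynomial bound holds in general. We have not treated continuous-time systems. By Example 4.4, a corresponding theory for real perturbations would need a quantity other than $\gamma$.

## Appendix A. Proof of Lemma 3.2

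It suffices to treat pairs with $X_0<X_1$. The other pairs are treated symmetrically, and we take the union of the two resulting sets $\Sigma(t)$.

With the intervals (15), put
$$w_s(m)=2^s\iint_{U_s(m)\times V_s(m)}p.$$
This vanishes for $m\notin[0,1]$. Since $p$ is doubly stochastic, Lemma 2.4 applies to $g$ at every $m$. Splitting the values of $w_s(m)$ into dyadic ranges gives, for $0<\tau<1$,
$$\sum_sw_s(m)1_{\{w_s(m)<\tau\}}\le e(\tau):=\sum_{j\ge0}2^{-j}\tau\,D\,N(2^{-j-1}\tau).$$
We have $e(\tau)\to0$ as $\tau\to0$. Fix $\tau$ with $e(\tau)\le\eta/4$. Call $(m,s)$ *heavy* if $w_s(m)\ge\tau$, and define
$$\Sigma(t)=\{s:(m,s)\text{ is heavy for some }m\text{ with }|m-t|\le10\cdot2^{-s}\}.$$

A pair $x<y$ of scale $s$ lies in $U_s(m)\times V_s(m)$ for a set of $m$ of length at least $2^{-s}$. Hence the probability that $X_0<X_1$ and that this pair lies in no heavy rectangle of its own scale is at most
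$$\int\sum_sw_s(m)1_{\{w_s(m)<\tau\}}\,dm\le\eta/4.$$
If the pair lies in such a rectangle, both points are within $4\cdot2^{-s}$ of $m$, and $|X_0-X_1|<6\cdot2^{-s}$. So the second condition of regularity holds.

It remains to bound $\#\Sigma$. Let $E_s$ be the event that $2\cdot2^{-s}\le X_1-X_0<8\cdot2^{-s}$. If $s\in\Sigma(t)$, then
$$\mathbb P\big(E_s,\ |X_0-t|\le14\cdot2^{-s}\big)\ge\tau2^{-s}.$$
Integrating over $t$ gives $|\{t:s\in\Sigma(t)\}|\le28\,\mathbb P(E_s)/\tau$. Since $\sum_s\mathbb P(E_s)\le2$, we obtain $\int\#\Sigma\le56/\tau$. The two orientations together give at most $112/\tau$.

By Markov's inequality, for $K$ large enough in terms of $D$ and $\eta$, the first condition of regularity fails with probability at most $\eta/2$. This completes the proof. ∎
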